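# A Short Proof of the Regret Bound for Utility-UCB

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Utility-UCB policy of Narayana, Ravikanti, Deshpande and Moharir learns how often to update a service hosted at the edge. Its main guarantee is the regret bound $8M\log T/\Delta_{\min}$. We give a short proof whose only outside ingredient is Hoeffding's lemma: one summation by parts reduces the problem to the textbook analysis of UCB. We obtain the stated constant at every horizon for costs in $[0,1]$, and beyond an explicit horizon for arbitrary costs. A two-arm example shows that the bound is false without a restriction of this kind.

**Keywords:** edge computing, multi-arm bandits, scheduling, summation by parts

## 1. Introduction

A service hosted on an edge device loses value as its installed version ages, and refreshing it uses bandwidth. Narayana, Ravikanti, Deshpande and Moharir [1] study this trade-off when the loss of value must be learned from user feedback. They treat the $M$ possible inter-update periods as the arms of a bandit and propose the policy Utility-UCB (U-UCB). Their main result [1, Theorem 2] bounds its regret by $8M\log T/\Delta_{\min}$.

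The difficulty lies in the estimator. U-UCB scores period $m$ by averaging $m$ sample means with different, adaptively chosen sample sizes $n_1,\dots,n_m$. Its exploration bonus, however, is the one suited to a single mean of $mn_m$ samples. Bounding the $m$ means separately can lose a factor $\sqrt m$ in the radius, and a union bound over their sample sizes can have order $t^m$ terms at time $t$.

We avoid both losses by using the ordering $n_1\ge\dots\ge n_m$. Summation by parts writes the estimation error as a nonnegative combination of only $m$ martingales. The resulting tail bound is exactly the one used for an ordinary bandit arm. The proof therefore needs no confidence intervals for individual rewards, no surrogate index, no multivariate deviation inequality and no renewal theory.

### 1.1 *Related Work*

The only earlier argument for this theorem that we know of is the one in [1]. It is brief but incomplete. It places an interval of radius $\sqrt{2\log t/(jn_j)}$ around the $j$-th sample mean and assigns each side failure probability $t^{-2}$, whereas Hoeffding's inequality gives only $t^{-4/j}$, even for a fixed sample size. It then averages these radii, which gives an index different from that of the policy. It also leaves out the regret of the initial rounds and of rounds in which an interval fails. We use none of its lemmas.

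Nested feedback also appears in [2, 3], and confidence-bound policies for choosing a replacement period are studied in [4]. These works analyse other policies. In [2], for example, each restart time is estimated only from rounds whose restart time was at least as large, so each estimate has a single sample size. Sums of means with unequal sample sizes are treated in [5] using the multivariate inequality of [6]. That approach uses the exploration rate $\log t+4m\log\log t$ and incurs an additive constant depending on $m$, so it does not directly give the bound considered here.

Our tools are classical. The counting of suboptimal rounds is due to Auer, Cesa-Bianchi and Fischer [7]. The exponential moment method is Hoeffding's [8], and a similar use with a random sample size appears in [9, Lemma 4.3]. Removing monotone weights by summation by parts is Abel's inequality, familiar in probability from Kronecker's lemma. Our contribution is to apply it across the ages of the service, with the reciprocal sample sizes as weights.

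## 2. Setting

### 2.1 *System Model*

We use the model of [1]. In each time-slot, a policy decides from its past observations whether to update. Consecutive updates are at most $M\ge2$ slots apart.

**Definition 1 (Age, Cost and Reward).** *If slot $t$ has an update, its age is $a(t)=1$ and its cost is $c(t)=c_{a(t-1)}$. Otherwise $a(t)=a(t-1)+1$ and $c(t)=0$. Given the past and the current decision, the reward $r(t)$ is Bernoulli with mean $\mu_{a(t)}$. The utility is $u(t)=r(t)-c(t)$.*

**Assumption 1.** *The unknown means satisfy $1\ge\mu_1\ge\dots\ge\mu_M\ge0$. The known costs satisfy $0\le c_1\le\dots\le c_M$.*

### 2.2 *Performance Metric*

The score of period $m\in\{1,\dots,M\}$ is
$$g_m=\frac{\mu_1+\dots+\mu_m-c_m}{m}.$$

**Assumption 2.** *The score has a unique maximizer $i^*$.*

Write $g^*=g_{i^*}$, $\Delta_m=g^*-g_m$ and $\Delta_{\min}=\min_{m\ne i^*}\Delta_m$. Logarithms are natural.

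**Definition 2 (Utility Regret).** *Let $u^*(t)$ be the utility of the genie policy, which updates every $i^*$ slots. The regret of a policy is $R(T)=\sum_{t=1}^T\mathrm E[u^*(t)-u(t)]$.*

### 2.3 *Initial Conditions*

Every policy, including the genie, updates in slot 1 at the same cost $c(1)$. Let $1=s_0<s_1<\dots<s_K\le T$ be the update slots up to time $T$, and let $m_k=s_k-s_{k-1}$ be the completed periods.

## 3. Main Results and Discussion

### 3.1 *The Utility-UCB Policy*

At the start of slot $t$, let $n_j$ be the number of earlier slots of age $j$, and let $\hat\mu_j$ be their average reward. We suppress the dependence on $t$. Put
$$\hat g_m=\frac{\hat\mu_1+\dots+\hat\mu_m-c_m}{m},\qquad \hat\gamma_m=\hat g_m+\sqrt{\frac{2\log t}{mn_m}}.$$

U-UCB [1, Algorithm 1] works in rounds. A round with arm $m$ lasts $m$ slots and updates in the last of them, so it samples each of the ages $1,\dots,m$ once. Round 1 uses arm 1 and round 2 uses arm $M$. Each later round starts in a slot $t\ge M+2$ and uses an arm maximizing $\hat\gamma_m$. We call these later rounds *index rounds*.

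### 3.2 *Upper Bound on Utility Regret*

**Theorem 1.** *Let $D=M-1+c_M$. Under Assumptions 1 and 2, U-UCB satisfies, for every $T\ge1$,*
$$R(T)\le\sum_{m\ne i^*}\frac{7\log T}{\Delta_m}+3D.\tag{1}$$
*Moreover, the bound*
$$R(T)\le\frac{8M\log T}{\Delta_{\min}}\tag{2}$$
*holds for every $T\ge1$ if $c_M\le1$, and for arbitrary costs whenever $(M+7)\log T\ge3D\Delta_{\min}$.*

Inequality (2) is [1, Theorem 2]. The numerical example in [1] has costs in $[0,1]$, but the theorem is printed with no condition on the size of the costs. Some condition is necessary.

**Remark 1.** Take $M=2$, $\mu_1=\mu_2$, $c_1=0$ and $c_2=C>0$, so that $i^*=1$ and $\Delta_{\min}=C/2$. All policies earn the same expected reward. The genie pays nothing after slot 1, while U-UCB pays $C$ in slot 3. Hence $R(T)\ge C$ for $T\ge3$, and (2) fails for such $T$ whenever $\log T<C^2/32$, for example at $C=6$ and $T=3$. Theorem 1 gives (2) once $\log T\ge C(C+1)/6$. On this family, its threshold for $\log T$ is thus optimal up to a constant factor.

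The failure comes only from the forced start and the unfinished last period. The argument in [1] measures regret by charging $m\Delta_m$ to each round with arm $m$. Measured in this way, the index rounds obey the bound with no restriction.

**Proposition 1.** *Under Assumptions 1 and 2, for all costs and all $T\ge1$, U-UCB satisfies*
$$\mathrm E\sum_{k=2}^Km_k\Delta_{m_k}\le\frac{8M\log T}{\Delta_{\min}}.$$

### 3.3 *Lower Bound on Utility Regret*

For completeness, we also recover the companion lower bound [1, Theorem 3], with the alternative instance used in its proof. As in [1], the argument is the standard change of measure [10]. It plays no part in the proof of Theorem 1.

Suppose $i^*<M$ and put $j=i^*+1$. Let $\tilde\mu$ be obtained from $\mu$ by raising $\mu_j$ to $\mu_{i^*}$. Denote its scores and gaps by $\tilde g_m$ and $\delta_m$, and the difference between its two best scores by $\delta_{\min}$. Let $d=\mathrm{KL}(\mathrm{Ber}(\mu_j),\mathrm{Ber}(\tilde\mu_j))$. We exclude the degenerate cases $\delta_{\min}=0$ and $d=\infty$.

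**Theorem 2.** *Suppose also that $2c_{i^*}\ge c_{i^*-1}+c_{i^*+1}$, where $c_0=0$. If a policy has regret $O(T^\beta)$ on both instances, with $0<\beta<1$, then there is $\zeta>0$ such that, under $\mu$ and for all $T\ge1$,*
$$R(T)\ge\frac{j\Delta_{\min}}{d}\left[\log\frac{\min\{\Delta_j,\delta_{\min}\}}{8\zeta}+(1-\beta)\log T\right].$$

## 4. Proofs

### 4.1 *Proof of Theorem 1*

Hoeffding's lemma [8] states that $\mathrm E\,e^{\lambda(X-\mathrm EX)}\le e^{\lambda^2/8}$ for every random variable $X\in[0,1]$ and every real $\lambda$. We use it to bound the error of the pooled estimate.

**Lemma 1.** *For every slot $t\ge M+2$, arm $m$, sign $\sigma\in\{-1,1\}$ and $L>0$,*
$$\mathrm P\left(\sigma(\hat g_m-g_m)\ge\sqrt{\frac{L}{2mn_m}}\right)\le te^{-L}.$$

*Proof.* A slot of age $j+1$ directly follows one of age $j$. So $n_1\ge\dots\ge n_m\ge1$, and hence $n_m\le t/m$. Fix an integer $1\le n\le t/m$ and put
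$$x=\sqrt{\frac{L}{2mn}},\qquad y_j=\sigma(\hat\mu_j-\mu_j)-\frac x2,\qquad Z_k=\sum_{j=k}^mn_jy_j\quad(1\le k\le m).$$
Thus $Z_k$ is the sum of $\sigma(r(s)-\mu_{a(s)})-x/2$ over the slots $s<t$ with $k\le a(s)\le m$. Applying Hoeffding's lemma conditionally in each slot, with $\lambda=4\sigma x$, gives $\mathrm E\,e^{4xZ_k}\le1$. By Markov's inequality,
$$\mathrm P(Z_k\ge mnx/2)\le e^{-2mnx^2}=e^{-L}.$$

Now suppose that $n_m=n$ and $\sigma(\hat g_m-g_m)\ge x$. Summing by parts, with $1/n_0$ read as $0$,
$$\frac{mx}{2}\le\sum_{j=1}^my_j=\sum_{k=1}^m\Big(\frac1{n_k}-\frac1{n_{k-1}}\Big)Z_k\le\frac1n\max_kZ_k,$$
because the coefficients are nonnegative and sum to $1/n$. So $Z_k\ge mnx/2$ for some $k$. A union bound over the at most $t$ pairs $(k,n)$ proves the lemma. ∎

The second lemma converts slots into periods.

**Lemma 2.** *We have $m\Delta_m\le m-1+c_m\le D$ for all $m$. For any policy, $W=\sum_{k=1}^Km_k\Delta_{m_k}$ satisfies $|R(T)-\mathrm EW|\le D$.*

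*Proof.* Put $\phi(m)=\sum_{j\le m}(\mu_j-g^*)=c_m-m\Delta_m$. Since $g^*\le\mu_1\le1$ and $\Delta_m\ge0$, we have $1-m\le\phi(m)\le c_m$. This gives the first claim.

The slots $s_{k-1},\dots,s_k-1$ have ages $1,\dots,m_k$, and the update at $s_k$ costs $c_{m_k}$. The slots $s_K,\dots,T$ have ages $1,\dots,a(T)$. Therefore
$$\sum_{t=1}^T\big(\mu_{a(t)}-c(t)\big)=Tg^*-c(1)-W+\phi(a(T)).$$
The same identity holds for the genie, with $W=0$. Subtract, take expectations, and note that any two values of $\phi$ differ by at most $D$. ∎

*Proof of Theorem 1.* Let $\varepsilon_m=\sqrt{3\log t/(2mn_m)}$. Call a slot $t\ge M+2$ *good* if
$$\hat g_{i^*}>g^*-\varepsilon_{i^*}\qquad\text{and}\qquad\hat g_m<g_m+\varepsilon_m\quad\text{for all }m\ne i^*,$$
and *bad* otherwise. By Lemma 1 with $L=3\log t$, the expected number of bad slots is at most $\sum_{t\ge M+2}Mt^{-2}<1$.

If an index round starts in a good slot $t\le T$ and uses $m\ne i^*$, then
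$$g^*<\hat\gamma_{i^*}\le\hat\gamma_m<g_m+\Big(\sqrt{3/2}+\sqrt2\Big)\sqrt{\frac{\log t}{mn_m}}.$$
Since $(\sqrt{3/2}+\sqrt2)^2<7$, this forces $n_m<7\log T/(m\Delta_m^2)$. The positive integer $n_m$ increases with every use of arm $m$. There are therefore at most $7\log T/(m\Delta_m^2)$ such rounds, and together they add at most $7\log T/\Delta_m$ to $W$.

Round 2 adds at most $D$ to $W$. Rounds starting in bad slots add at most $D$ in expectation. Lemma 2 now gives (1).

The right side of (1) is at most $7(M-1)\log T/\Delta_{\min}+3D$, so (2) follows whenever $(M+7)\log T\ge3D\Delta_{\min}$.

Finally, let $c_M\le1$. Then $D\le M$, and $\Delta_{\min}\le1$ by Lemma 2, so the last condition holds for $T\ge21>e^3$. For $T\le20$, each slot after the first contributes at most 2 to the regret, and
$$R(T)\le2(T-1)\le16\log T\le\frac{8M\log T}{\Delta_{\min}}.$$
The middle inequality holds at $T=1$ and $T=20$, and between them by concavity. ∎

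### 4.2 *Proof of Proposition 1*

*Proof.* The sum runs over the completed index rounds, so we may assume $T\ge M+2$. By the same counting as above, the rounds with $m\ne i^*$ and $n_m<8\log T/(m\Delta_m^2)$ contribute at most $8(M-1)\log T/\Delta_{\min}$.

In any other index round with $m\ne i^*$, the bonus $\hat\gamma_m-\hat g_m$ is at most $\Delta_m/2$. Every estimated score is within 1 of the true score, so
$$g^*-1\le\hat\gamma_{i^*}\le\hat\gamma_m\le g_m+1+\Delta_m/2.$$
Hence $\Delta_m\le4$, and the round contributes $m\Delta_m\le16M/\Delta_{\min}$.

Redefine good slots using $L=4\log t$, so that $\varepsilon_m$ equals the bonus. Such a round must start in a bad slot, since a good slot would give $\Delta_m<2\varepsilon_m$. The expected number of bad slots is now at most $\sum_{t\ge M+2}Mt^{-3}\le1/(2M)$. These rounds therefore contribute at most $8/\Delta_{\min}\le8\log T/\Delta_{\min}$ in expectation. ∎

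### 4.3 *Proof of Theorem 2*

*Proof.* The condition on the costs gives
$$j(\tilde g_j-g^*)=\mu_{i^*}-g^*-(c_j-c_{i^*})\ge\mu_{i^*}-g^*-(c_{i^*}-c_{i^*-1})=(i^*-1)\Delta_{i^*-1}\ge0,$$
where the last product is read as $0$ if $i^*=1$. Since $\tilde g_{i^*}=g^*$ and $\delta_{\min}>0$, arm $i^*$ is not optimal under $\tilde\mu$. Thus $d>0$, and $\Delta_m+\delta_m\ge\kappa:=\min\{\Delta_{\min},\delta_{\min}\}$ for all $m$. With $\tilde W=\sum_km_k\delta_{m_k}$, every history satisfies $W+\tilde W\ge\kappa(T-M)$.

Let $\mathrm P$ and $\tilde{\mathrm P}$ be the laws of the history up to slot $T$ under the two instances, and let $N$ count its slots of age $j$. The chain rule gives $\mathrm{KL}(\mathrm P,\tilde{\mathrm P})=d\,\mathrm EN$ [10, Lemma 15.1]. The Bretagnolle–Huber inequality [10, Theorem 14.2] states that $\sum_\omega\min\{\mathrm P(\omega),\tilde{\mathrm P}(\omega)\}\ge\frac12e^{-\mathrm{KL}(\mathrm P,\tilde{\mathrm P})}$. Consequently,
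$$\mathrm E[W+\kappa M]+\tilde{\mathrm E}\tilde W\ge\frac{\kappa T}{2}\,e^{-d\,\mathrm EN}.$$
By Lemma 2, applied to both instances, the left side is $O(T^\beta)$. So $d\,\mathrm EN\ge(1-\beta)\log T-B$ for a constant $B$ independent of $T$.

At least $N-1$ completed periods have length at least $j>i^*$. Hence Lemma 2 gives
$$R(T)\ge j\Delta_{\min}(\mathrm EN-1)-D.$$
Choosing $\zeta$ large enough to absorb the constants completes the proof. ∎
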